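\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Short regret proofs for matrix games with bandit feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
O'Donoghue, Lattimore and Osband gave $\tilde O(\sqrt{mkT})$ regret bounds for
UCB and K-learning in an unknown $m\times k$ zero-sum game with bandit feedback.
We prove both bounds with one device. The game is continued until every entry
has been played $T$ times, and the regret is charged to a fixed sum whose terms
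can be bounded one at a time. The UCB proof needs no confidence event. The
K-learning proof needs no saddle point and no concentration of the posterior,
and it gives the published bound for every prior and opponent. For UCB we obtain
the published rate with leading constant $2\sqrt2$. We show that this constant
is optimal for the algorithm, so the published constant $2$ is incorrect.
\end{abstract}

\section{Zero-sum matrix games}

In the game with matrix $A\in\mathbb{R}^{m\times k}$, one player names a row
$i$, the other names a column $j$, and the column player wins $A_{ij}$. The most
that the column player can guarantee by randomizing is the \emph{value}
\[
V^\star_A=\max_{x\in\Delta_k}\min_i\,(Ax)_i ,
\]
where $\Delta_k$ is the set of distributions on $k$ points. Write $a_j$ for the
$j$th column of $A$. We need two facts, both immediate from the definition. If
$A\le B+d$ entrywise for a scalar $d$, then $V_A^\star\le V_B^\star+d$. Also,
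$V_A^\star\le\max_j a_j^\top y$ for every $y\in\Delta_m$.

\subsection{Repeated play with unknown payoffs}

The learner chooses the columns and does not know $A$. In round $t$ it computes
$x_t\in\Delta_k$ from the history $\Fc_t=(i_s,j_s,r_s)_{s<t}$. The opponent
chooses $i_t$ by any rule, which may be random and may use $A$, $\Fc_t$ and
$x_t$. The column $j_t\sim x_t$ is drawn with fresh randomness. The learner then
sees the \emph{cell} $c_t=(i_t,j_t)$ and the reward $r_t=A_{c_t}+\eta_t$, where
the noise $\eta_t$ has mean zero and is independent of everything before it. The
regret is
\[
\Rc(A,\mathrm{alg},T)=\E\sum_{t=1}^T\left(V_A^\star-r_t\right).
\]
Its supremum over $A\in[0,1]^{m\times k}$ is the worst-case regret, and its
average under a prior $\phi$ is the Bayesian regret. We write
$\E^t=\E(\,\cdot\mid\Fc_t)$, $z_+=\max(z,0)$ and $1\vee n=\max(1,n)$.

\subsection{Main results}

Let $L=\log(2mkT^2)$. The main result of \citet{olo} consists of two bounds,
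their Theorems~1 and~2:
\begin{align}
\mathrm{WorstCaseRegret}(\mathrm{UCB},T)&\le 1+2\sqrt{mkTL}
 \qquad (T\ge mk\ge2),\label{e-pub-ucb}\\
\mathrm{BayesRegret}(\phi,\mathrm{Klearn},T)&\le 2\sqrt{mkT\log k\,(1+\log T)}.
 \label{e-pub-k}
\end{align}
We work with the same algorithms and the same assumption.
Theorem~\ref{t-k} proves \eqref{e-pub-k} exactly as stated. We do not prove
\eqref{e-pub-ucb} with the printed constant, because it is false, already for
noiseless $37\times2$ games. Theorem~\ref{t-ucb} proves it with
$2\sqrt2\,(1+L^{-1/2})$ in place of $2$, for all $m$, $k$ and $T$.
Proposition~\ref{p-lower} shows that $2\sqrt2$ cannot be lowered. Neither
theorem depends on that proposition. Section~\ref{s-earlier} compares the proofs
with earlier ones and identifies the ideas we borrow.

\section{Optimism in a completed game}

Both proofs use the following assumption and two short observations.

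\begin{assumption}\label{a-main}
The entries of $A$ lie in $[0,1]$, and $\E e^{\theta\eta_t}\le e^{\theta^2/2}$
for all $t$ and all real $\theta$.
\end{assumption}

First, let $U^t$ be any integrable matrix computed from $\Fc_t$. Since $j_t$ is
freshly drawn from $x_t$, we have
$\E U^t_{c_t}=\E(U^tx_t)_{i_t}\ge\E\min_i(U^tx_t)_i$. Hence
\begin{equation}\label{e-split}
\E[V_A^\star-r_t]\le
\E\Big[V_A^\star-\min_i(U^tx_t)_i\Big]+\E\big[U^t_{c_t}-A_{c_t}\big].
\end{equation}

Second, we \emph{complete} the game. After round $T$, and only for the analysis,
keep playing the first cell in a fixed order that has fewer than $T$ visits.
This ends at round $mkT$. Let $n_c^t$ count the visits to $c$ before round $t$.
Every pair $(c,n)$ with $0\le n<T$ now occurs as $(c_t,n^t_{c_t})$ in exactly
one round, which we call $t(c,n)$. The symbol $\sum_{c,n}$ denotes the sum over
these $mkT$ pairs.

For $n\ge1$ let $\bar\eta_{c,n}$ be the average noise in the first $n$ visits to
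$c$. Whatever the players do,
\begin{equation}\label{e-noise}
\E\bar\eta_{c,n}=0,\qquad
\E\exp(\theta\bar\eta_{c,n})\le\exp\big(\theta^2/(2n)\big).
\end{equation}
Indeed, let $\xi_t$ indicate that round $t$ is one of those visits. It is
determined before $\eta_t$ is drawn, so $\E\xi_t\eta_t=0$ and
$\E\prod_t\exp(\xi_t(s\eta_t-s^2/2))\le1$. Now use $\sum_t\xi_t=n$ and take
$s=\theta/n$.

\subsection{Upper confidence bounds}

Put $\beta=\sqrt{2L}>1$. Let $\bar A_c^t$ be the average reward from cell $c$
before round $t$, or zero if $n_c^t=0$.

\begin{algorithm}[ht]
\caption{UCB \citep{olo}}\label{alg-ucb}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE set $\tilde A^t_c=\bar A^t_c+\beta/\sqrt{1\vee n^t_c}$ for every cell $c$
\STATE play $x_t\in\argmax_{x\in\Delta_k}\min_i(\tilde A^tx)_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-ucb}
Under Assumption~\ref{a-main}, against any opponent,
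\[
\mathrm{WorstCaseRegret}(\mathrm{UCB},T)\le
\tfrac12+2\sqrt{2mkT}\,\Big(1+\sqrt{\log(2mkT^2)}\Big).
\]
\end{theorem}

\begin{proof}
While cell $c$ has $n$ visits, the error $\tilde A_c^t-A_c$ equals $Z_{c,n}$,
where $Z_{c,0}=\beta-A_c\in[0,\beta]$ and $Z_{c,n}=\bar\eta_{c,n}+\beta/\sqrt n$
for $n\ge1$. Take $U^t=\tilde A^t$ in \eqref{e-split} and fix $\lambda>0$. The
first bracket is $V_A^\star-V^\star_{\tilde A^t}\le\sum_{c,n}(-Z_{c,n})_+$. In
round $t(c,n)$ the second is at most $\lambda+(Z_{c,n}-\lambda)_+$. Therefore
\begin{equation}\label{e-ucb}
\Rc(A,\mathrm{UCB},T)\le
T\sum_{c,n}\E(-Z_{c,n})_+ + T\lambda+\sum_{c,n}\E(Z_{c,n}-\lambda)_+ .
\end{equation}
Let $\rho\ge0$ have tail $\Prob(\rho>s)=e^{-s^2/2}$, so that $\E\rho^2=2$. By
\eqref{e-noise} and Markov's inequality, each of $\pm\sqrt n\,\bar\eta_{c,n}$ is
stochastically smaller than $\rho$. Thus
$\E(-Z_{c,n})_+\le\int_\beta^\infty e^{-s^2/2}\,ds\le e^{-L}$, and the first
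term of \eqref{e-ucb} is at most $1/2$. Likewise, with $W=\beta+\rho$,
\[
\sum_n\E(Z_{c,n}-\lambda)_+
\le\E\sum_n\Big(\frac{W}{\sqrt{1\vee n}}-\lambda\Big)_+
\le\E\max_{N\ge0}\big(2W\sqrt N-\lambda N\big)
\le\frac{\E W^2}{\lambda}
\le\frac{(\beta+\sqrt2)^2}{\lambda}.
\]
The second inequality holds because the positive terms form an initial segment
$n<N$, and $\sum_{n<N}(1\vee n)^{-1/2}\le2\sqrt N$. Now take
$\lambda=(\beta+\sqrt2)\sqrt{mk/T}$ in \eqref{e-ucb}.
\end{proof}

\subsection{The leading constant of UCB}

The proof of \eqref{e-pub-ucb} in \citet{olo} has two slips. It identifies
$\tilde A^t_c-A_c$ with the bonus, omitting the estimation error. It also bounds
the sum of the first $N$ bonuses of a cell by $\sqrt{4NL}$, although that sum is
asymptotic to $\sqrt{8NL}$. The next example shows that no other proof can
recover the constant.

\begin{proposition}\label{p-lower}
Fix an integer $h\ge1$, and let $m=h^2+1$, $k=2$ and $T=(h^2+2h)S$. There are
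noiseless games and opponents such that, however UCB breaks ties,
\[
\liminf_{S\to\infty}\frac{\Rc(A,\mathrm{UCB},T)}{\sqrt{mkTL}}
\ge\frac{h^2\,(2\sqrt2-h^{-1/2})}{\sqrt{(h^2+1)(h^2+2h)}} .
\]
The right side exceeds $2.06$ at $h=6$ and tends to $2\sqrt2$ as $h\to\infty$.
\end{proposition}

\begin{proof}
Let row $0$ be $(\frac12,\frac12+\gamma)$ with $\gamma=T^{-2}$, and let the other
$h^2$ rows be $(1,0)$. The first column shows that $V_A^\star\ge\frac12$. The
opponent plays row $0$ for $2hS$ rounds. If both cells of that row then have
$hS$ visits, it makes $S$ passes through the other rows. Otherwise it stays on
row $0$. The rounds on row $0$ contribute at least $-\gamma T=-1/T$ to the
regret. We take $S$, and hence $\beta$, to be large.

We first show that the passes take place with probability $1-o(1)$. The unplayed
rows of $\tilde A^t$ equal $(\beta,\beta)$. In row $0$, a cell with at most one
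visit has its entry of $\tilde A^t$ in $[\beta,\beta+1]$, and any other cell has
entry at most $1+\beta/\sqrt2<\beta$. While a cell of the first kind remains,
$\tilde A^t$ has value $\beta$, so UCB gives probability $O(1/\beta)$ to a cell
of the second kind. With probability $1-o(1)$, therefore, both cells have two
visits after four rounds. From then on row $0$ is the smallest row of
$\tilde A^t$, and UCB plays its larger entry. Since
$\gamma<\beta(n^{-1/2}-(n+1)^{-1/2})$ for $1\le n<T$, the two counts never
differ by more than one, and both reach $hS$.

Now consider a round in pass $s$ and a strategy $(p,1-p)$. Its payoff in row $0$
of $\tilde A^t$ is $\frac12+b+\gamma(1-p)$, where $b=\beta/\sqrt{hS}$. This is
strictly decreasing in $p$. Any other row has counts $n_1+n_2\le s$, and its
entries exceed those of $A$ by at least $(\beta-1)/\sqrt{n_j+1}$. By convexity
the two excesses sum to at least $2u_s$, where $u_s=(\beta-1)\sqrt{2/(s+2)}$.
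For $p\le\frac12$ the payoff in that row is therefore at least $p(1+2u_s)$. Set
\[
p_s=\frac{\frac12+b+\gamma}{1+2u_s}.
\]
We have $p_s\le\frac12$, because $u_s\ge u_S\ge b+\gamma$. At $p=p_s$ row $0$
attains the minimum, so every larger $p$ is strictly worse. UCB thus uses some
$p\le p_s$ and earns $p$ in expectation. Its regret in this round is at least
\[
\tfrac12-p_s=\frac{u_s-b-\gamma}{1+2u_s}\ge u_s-2u_s^2-b-\gamma .
\]
Since $\sum_{s\le S}u_s\sim2\sqrt2\,\beta\sqrt S$ and
$\sum_{s\le S}u_s^2=O(\log^2S)$, the total regret is at least
$(1-o(1))\,h^2\beta\sqrt S\,(2\sqrt2-h^{-1/2})$. Divide by
$\sqrt{mkTL}=\beta\sqrt{S(h^2+1)(h^2+2h)}$.
\end{proof}

\subsection{K-learning under an arbitrary prior}

Now let $A\sim\phi$, where $\phi$ is any prior on $[0,1]^{m\times k}$. The
entries may be dependent. K-learning minimizes the function
\[
F_t(y,\tau)=\tau\log\sum_{j=1}^k\E^t\exp(a_j^\top y/\tau).
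\]

\begin{algorithm}[ht]
\caption{K-learning \citep{olo}}\label{alg-k}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE let $(y^\star,\tau^\star)$ minimize $F_t$ over $y\in\Delta_m$ and $\tau\ge0$
\STATE play $x_{tj}\propto\E^t\exp(a_j^\top y^\star/\tau^\star)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The formula for $x_t$ is undefined if $\tau^\star=0$. In that case we read it as
any limit point, as $\varepsilon\downarrow0$, of the policies obtained under the
constraint $\tau\ge\varepsilon$. Call the opponent \emph{uninformed} if each
$i_t$ is independent of $A$ given $\Fc_t$.

\begin{theorem}\label{t-k}
Under Assumption~\ref{a-main}, for any prior and any opponent,
\[
\mathrm{BayesRegret}(\phi,\mathrm{Klearn},T)\le2\sqrt{mkT\log k\,(1+\log T)}.
\]
Against an uninformed opponent the factor $2$ can be replaced by $\sqrt2$.
\end{theorem}

\begin{proof}
If $k=1$ the regret is at most zero, so let $k\ge2$. Fix $\tau>0$ and put
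\[
U_c^t=\tau\log\E\big[e^{A_c/\tau}\mid\Fc_t\big],\qquad
\hat U_c^t=\tau\log\E\big[e^{A_c/\tau}\mid\Fc_t,c_t\big].
\]
Lemma~\ref{l-opt} below bounds the first term of \eqref{e-split} by
$\tau\log k$. The Bayesian regret is therefore at most
\[
T\tau\log k
+\underbrace{\sum_{t=1}^T\E\big[\hat U^t_{c_t}-A_{c_t}\big]}_{\text{(I)}}
+\underbrace{\sum_{t=1}^T\E\big[U^t_{c_t}-\hat U^t_{c_t}\big]}_{\text{(II)}} .
\]
By Jensen's inequality the summand of (I) is nonnegative in every round,
including the rounds added by the completion. Hence
$\text{(I)}\le\sum_{c,n}\E[\hat U_c^{t(c,n)}-A_c]$.

Fix $(c,n)$ with $n\ge1$, and let $M=A_c+\bar\eta_{c,n}$ be the average of the
first $n$ rewards from $c$. The event $\{t(c,n)=t\}$ is determined by
$(\Fc_t,c_t)$, and on that event so is $M$. Using in turn $\E M=\E A_c$ with
Jensen's inequality, the tower rule on each of these events, and
\eqref{e-noise}, we get
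\begin{equation}\label{e-key}
\E\big[\hat U_c^{t(c,n)}-A_c\big]
\le\tau\log\E\exp\frac{\hat U_c^{t(c,n)}-M}{\tau}
=\tau\log\E\exp\frac{A_c-M}{\tau}
\le\frac1{2n\tau}.
\end{equation}
For $n=0$ take $M=\E A_c$. The same chain then gives $1/(8\tau)$ by Hoeffding's
lemma, which states that $\E e^{\theta(X-\E X)}\le e^{\theta^2/8}$ for
$X\in[0,1]$. Since $\frac14+\sum_{n=1}^{T-1}\frac1n\le\frac14+\log(2T-1)\le1+\log T$,
we have $\text{(I)}\le mk(1+\log T)/(2\tau)$. Write $\ell=\log k\,(1+\log T)$.
Optimizing over $\tau$ gives
\[
\mathrm{BayesRegret}(\phi,\mathrm{Klearn},T)\le\sqrt{2mkT\ell}+\text{(II)}.
\]
Against an uninformed opponent $\hat U^t=U^t$, so (II) vanishes and we are done.

For any other opponent we must have $m\ge2$. The sequence
$U_c^1,\hat U_c^1,U_c^2,\hat U_c^2,\dots$ is a concave function of a martingale,
so subtracting it from one gives a submartingale with values in $[0,1]$.
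Consecutive terms $X,X'$ of this submartingale satisfy
\[
\E(X'-X)^2=\E X'^2-\E X^2-2\,\E[X(X'-X)]\le\E X'^2-\E X^2 .
\]
Telescoping gives $\sum_t\E(U_c^t-\hat U_c^t)^2\le1$ for each cell, and so
$\text{(II)}\le\sqrt{mkT}$ by Cauchy--Schwarz. If $\ell\ge3$, then
$\sqrt{2\ell}+1\le2\sqrt\ell$ and the theorem follows. If $\ell<3$, then $T<28$,
whence $T\le11(1+\log T)\le4mk\ell$. In that case the trivial regret bound $T$
is at most $2\sqrt{mkT\ell}$.
\end{proof}

\begin{lemma}\label{l-opt}
Let $k\ge2$ and $\tau>0$, and let $U^t$ be as above. For every row $i$,
K-learning satisfies
\[
\E^tV_A^\star\le(U^tx_t)_i+\tau\log k .
\]
\end{lemma}

\begin{proof}
Suppose that $\tau^\star>0$. Put $F^\star=F_t(y^\star,\tau^\star)$ and
$q_j=\exp((a_j^\top y^\star-F^\star)/\tau^\star)$, so that $\E^tq_j=x_{tj}$.
Then $1=\sum_j\E^tq_j\ge\E^t\exp((V_A^\star-F^\star)/\tau^\star)$, and Jensen's
inequality gives $\E^tV_A^\star\le F^\star$.

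Since $A$ is bounded we may differentiate under the expectation. At the
minimizer, $\partial F_t/\partial y_i=\sum_j\E^t[q_jA_{ij}]$ and
$\partial F_t/\partial\tau=-\sum_j\E^t[q_j\log q_j]$. Let $e_i$ be the $i$th
vertex of $\Delta_m$. The derivative in the feasible direction
$(e_i-y^\star,\tau-\tau^\star)$ is nonnegative. After substituting
$\tau^\star\log q_j=a_j^\top y^\star-F^\star$, this says
\[
F^\star\le\sum_j\E^t\big[q_j(A_{ij}-\tau\log q_j)\big]
=(U^tx_t)_i+\tau\log k+\tau\sum_j\E^t\Big[q_j\log\frac{p_j}{q_j}\Big],
\]
where $p_j=k^{-1}\exp((A_{ij}-U^t_{ij})/\tau)$. The last sum is at most
$\sum_j\E^t[p_j-q_j]=0$.

If $\tau^\star=0$, apply the same argument to the minimizer whose second
coordinate is constrained to be at least $\varepsilon$, for
$\varepsilon\le\tau$. The conclusion is linear in $x_t$, so it passes to the
limit.
\end{proof}

\section{Earlier regret analyses}\label{s-earlier}

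\paragraph{UCB.}
The shortest earlier argument we know is that of \citet{olo}. It splits on a
confidence event, introduces a best response in the optimistic game, regroups
the bonuses by cell, and applies Cauchy--Schwarz to the random visit counts.
Repaired with a two-sided event, it gives $1+4\sqrt{2mkTL}$. \citet{lin} uses
the same split for a randomized variant. Our proof replaces these steps by
\eqref{e-ucb}, after which only scalar expectations at fixed sample sizes
remain. The original is already short, so the saving in length is modest, but
the case split and the random counts disappear and the optimal constant comes
out directly. \citet{maiti} proved an $\Omega(\sqrt{T\log T})$ lower bound for
this algorithm on a noiseless $2\times2$ game. Like theirs, the opponent in
Proposition~\ref{p-lower} first prepares the counts and then exploits them.

\paragraph{K-learning.}
The proof in \citet{olo} uses an entropy-regularized Lagrangian, its convexity
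and saddle point, a sub-Gaussian bound on each posterior, a pigeonhole lemma and
a schedule of temperatures. \citet{vbos} take a related route for a larger class
of policies and state the constant $\sqrt2$. Both proofs assume that the
opponent's strategy is adapted to $\Fc_t$, which is the uninformed case. Here
that case takes one directional derivative and the single line \eqref{e-key}.
Lemma~\ref{l-opt} is their saddle-point inequality at a pure row, with the
entropy bounded by $\log k$, and we derive it without duality.

Removing the posterior bound also closes a gap. That bound implies that an entry
with $n$ samples has posterior variance at most $1/n$. It is an explicit
hypothesis in \citet{klearn}, and it does not follow from
Assumption~\ref{a-main}. For example, let an entry be uniform on $\{0,1\}$ and
let the noise be standard Gaussian. If $n\ge5$ samples have average close to
$1/2$, then the posterior variance is close to $1/4>1/n$.
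Inequality~\eqref{e-key} shows that the bound does hold on average at each visit
number, which is all that the regret requires.

\paragraph{Borrowed ideas.}
Inequality \eqref{e-split} is a version for games of the decomposition of
\citet{rvr}. The completed game is a form of the reward-stack model
\citep[Section~4.6]{ls}. Truncating the error of an index at a level $\lambda$
and summing over all arms and sample sizes is the method of \citet{bl} for
Thompson sampling, who build on \citet{ab}. We shorten their estimates, for the
present index, by comparing every term with the one variable $W$. The last step
of Lemma~\ref{l-opt} is Gibbs' inequality. The bound on (II) adapts the
martingale variation argument of \citet{am}. We are not aware of an earlier use
of \eqref{e-key}, or of an earlier determination of the leading constant in
Theorem~\ref{t-ucb}.

\section{Conclusion}

Both regret bounds follow from summing a nonnegative quantity over every visit
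that could have occurred. For UCB that quantity is the truncated error of an
index. For K-learning it is the gap in Jensen's inequality.

We end with two limits of scope. As in its original definition, K-learning uses
the exact conditional law of $A$ given $\Fc_t$. Against an informed opponent
this includes what the opponent's actions reveal, and Theorem~\ref{t-k} says
nothing about a version that ignores that information. Also,
Proposition~\ref{p-lower} is a lower bound for UCB alone. A different algorithm
has regret $O(\log^2T)$ on each fixed game with bounded rewards, with a constant
that depends on the game \citep{zhang}.

\end{document}
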